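# The Optimal Predicate Depth of Ranking Queries under Comparison Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean of a log-concave posterior has predicate depth at least $1/e$ for linear threshold functions. Hence, a ranking by mean scores is deep when it is used to compare two items. We determine how far this guarantee extends to other questions about the relative order of $k$ items. We consider posteriors with one score per item, an isotropic Gaussian prior, and a convex, submodular, shift-invariant loss, such as a sum of convex losses on score differences.

For every query $\varphi$, the largest depth that can be guaranteed independently of the number of items is exactly $e^{-c(\varphi)}$, where $c(\varphi)\in\{0,1,\dots,k-1,\infty\}$ is a certificate size. The mean ranking attains this guarantee, and no selection rule improves on it, even for uniform linear extensions of partial orders. We list all the queries whose guarantee is positive. For every other query, the best guarantee on the $\delta$-insensitive depth under a worst-case instance distribution is $\Theta(\delta)$, with constants depending on $k$.

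**Keywords:** ranking, predicate depth, median, linear extensions, lower bounds

## 1. Introduction

A Bayesian learner ends with a posterior belief, but often has to deploy a single hypothesis. Gilad-Bachrach and Burges (2013) proposed to select this hypothesis by its *predicate depth*, the smallest posterior probability of any of its predictions. They showed that a binary classifier of depth $D$ errs at most $1/D$ times as often as the Gibbs classifier. They also showed that, for linear threshold functions and a convex energy, the posterior mean has depth at least $1/e$ in every dimension. Extensions to ranking and to multi-class prediction were left open.

In ranking, a hypothesis is an ordering of a set of items. A comparison of two items is a linear threshold function of the scores, so the bound $1/e$ applies to it. However, a ranking is used for more than comparing pairs. One may ask which of $k$ candidates is the best, which two belong on a short list, or whether one item lies between two others. This leads to the question studied here: for which queries is there always a deep ranking, and how deep is it?

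We answer this question for *comparison posteriors* (Definition 2). These include the Bradley–Terry, probit, hinge and Plackett–Luce models with a Gaussian prior. They also include the uniform distribution on the rankings that agree with a set of noiseless comparisons. Call a set of comparisons a *star* if it says that one item beats several others, or that one item loses to several others. If stars of $c$ comparisons are needed and suffice to certify the answers to a query, then the optimal guarantee is $e^{-c}$. If no stars suffice, it is zero. Table 1 gives examples.

| Query | Optimal guarantee |
|---|---|
| Which of $k$ items is the best? | $e^{-(k-1)}$ |
| Does $x_1$ beat the median of $2j-1$ other items? | $e^{-j}$ |
| Does the better of $x_1,x_2$ beat the better of $x_3,x_4$? | $e^{-2}$ |
| Do $x_1$ and $x_2$ both beat $x_3$ and $x_4$? | $0$ |
| Is $x_1$ between $x_2$ and $x_3$? | $0$ |
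| Which of $k\ge3$ items is the second best? | $0$ |
| Which two of four items are the best? | $0$ |

Table 1: The depth that can be guaranteed over all comparison posteriors, on any number of items.

That the mean attains these values follows from two classical inequalities. Our contribution is the converse, which holds for every query and every way of selecting a ranking, including the predicate median. It has three ingredients. A posterior built from two chains shows that a query with a positive guarantee must satisfy a combinatorial identity. A structure theorem finds all the solutions of this identity. Finally, a posterior built from nested cycles gives the exact constant for each solution.

Section 2 states the results, analyzes the mean and proves the structure theorem. Section 3 constructs the posteriors and completes the proofs. It also shows that the restriction on the energy matters: over all log-concave posteriors, the only non-constant queries with a positive guarantee are single comparisons. Section 4 discusses earlier work.

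## 2. The Depth of a Ranking: Definitions and Properties

A *pattern* is a word that lists the symbols $[k]=\{1,\dots,k\}$, each once, from lowest to highest. A *query* of arity $k$ is an arbitrary function $\varphi$ on patterns. Let $V$ be a finite set of at least $k$ items. An *instance* is a tuple $x=(x_1,\dots,x_k)$ of distinct items. A ranking $f$ of $V$ orders the items of $x$ in some pattern $\tau$, and its answer is $f(x)=\varphi(\tau)$.

The following definition is that of Gilad-Bachrach and Burges (2013), with any number of labels allowed.

**Definition 1** *Fix a query, and let $Q$ be a probability measure on the rankings of $V$. The depth of $f$ on $x$ and the depth of $f$ are*
$$D_Q(f\mid x)=\Pr_{g\sim Q}[g(x)=f(x)],\qquad D_Q(f)=\min_x D_Q(f\mid x).$$
*For a probability measure $\mu$ on instances and $0<\delta<1$, the $\delta$-insensitive depth is*
$$D_Q^{\delta,\mu}(f)=\max_{X':\,\mu(X')\le\delta}\ \min_{x\notin X'}D_Q(f\mid x).$$

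We write $s\vee s'$ and $s\wedge s'$ for the coordinatewise maximum and minimum. A function $G$ is *submodular* if $G(s\vee s')+G(s\wedge s')\le G(s)+G(s')$.

**Definition 2** *A comparison posterior is the distribution of the ranking by scores $s\in\mathbb R^V$, where $s$ has a density proportional to*
$$\exp\left(-G(s)-\lambda\|s\|^2\right).$$
*Here $\lambda>0$, and $G:\mathbb R^V\to(-\infty,\infty]$ is convex, submodular, and unchanged when a constant is added to all the scores. The optimal guarantee for $\varphi$ is*
$$\Delta(\varphi)=\inf_{V,Q}\ \max_f D_Q(f),$$
*where $Q$ ranges over the comparison posteriors on $V$.*

A convex function of one difference $s_u-s_v$ is submodular. Indeed, passing from $s,s'$ to $s\vee s',s\wedge s'$ replaces the two differences by two numbers that lie between them and have the same sum. Thus $G$ may be any sum of convex pairwise losses. The Plackett–Luce loss $\log\sum_{v\in A}e^{s_v}-s_u$ is allowed too, since its mixed second derivatives are non-positive.

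Given a partial order on $V$, let $G$ be zero on the scores that respect it and infinite elsewhere. The prior is exchangeable, so $Q$ is uniform on the linear extensions. We call this a *poset posterior*.

**Definition 3** *Let $i\in[k]$ and $T\subseteq[k]\setminus\{i\}$. The upward star with center $i$ and leaves $T$ is the set of patterns in which $i$ is above all of $T$. The downward star is the set in which $i$ is below all of $T$. Both have size $|T|$. A certificate is a star on which $\varphi$ is constant. We let $c(\varphi)$ be the least $r$ such that every pattern lies in a certificate of size at most $r$, and $c(\varphi)=\infty$ if there is no such $r$.*

We can now state the main result, with the convention $e^{-\infty}=0$.

**Theorem 4 (Optimal Depth)** *For every query $\varphi$,*
$$\Delta(\varphi)=e^{-c(\varphi)}.$$
*The value is the same if the infimum is taken over poset posteriors only.*

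The next theorem makes the exponent explicit.

**Theorem 5 (Classification)** *A non-constant query has $c(\varphi)<\infty$ if and only if it has one of the following forms.*

1. ***Winner.*** *There are a set $R\subseteq[k]$ and a labeling of $R$ such that $\varphi$ is the label of the highest symbol of $R$.*
2. ***Loser.*** *The same holds with the lowest symbol of $R$.*
3. ***Pivot.*** *There are a symbol $i$ and a family $\mathcal H$ of subsets of $[k]\setminus\{i\}$, closed under taking supersets, such that $\varphi$ takes one value when the set of symbols below $i$ is in $\mathcal H$, and a second value otherwise.*

*In the first two cases $c(\varphi)$ is $|R|$ minus the size of the smallest label class. In the third it is the largest size of a minimal member of $\mathcal H$, or of the complement in $[k]\setminus\{i\}$ of a maximal non-member.*

For the remaining queries, ignoring a small set of instances helps only by the amount that holds for arbitrary posteriors.

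**Theorem 6 (Insensitive Depth)** *Let $\varphi$ have arity $k$ and $c(\varphi)=\infty$. There is a constant $C_k$, depending only on $k$, such that for all $0<\delta<1$,*
$$\frac{\delta}{k!}\le\inf_{V,Q,\mu}\ \max_f D_Q^{\delta,\mu}(f)\le C_k\delta .$$
*This holds whether $Q$ ranges over poset posteriors, comparison posteriors, or all distributions on rankings.*

These theorems are proved in Section 3.4, after a series of lemmas.

### 2.1 Depth of the Mean Ranking

The *mean ranking* sorts the items by $E[s_v]$, with ties broken arbitrarily. We use two known facts.

- **Grünbaum's inequality** (Grünbaum, 1960; Lovász and Vempala, 2007, Theorem 5.1 and Lemma 5.4). If $Y$ is a linear function of a random vector with a log-concave density, then $\Pr[Y\ge E[Y]]\ge1/e$.
- **The FKG inequality** (Fortuin et al., 1971; for densities, Karlin and Rinott, 1980). If a density $q$ on $\mathbb R^d$ satisfies $q(t\vee t')q(t\wedge t')\ge q(t)q(t')$, then any two increasing events are non-negatively correlated, and so are any two decreasing events.

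**Theorem 7** *For every comparison posterior and every query $\varphi$, the mean ranking has depth at least $e^{-c(\varphi)}$.*

**Proof** Fix an item $o$. Let $t_v=s_v-s_o$, let $n=|V|$, and let $\bar s$ be the average score. Then $G(s)=G(t)$ and
$$\|s\|^2=n\bar s^2+\frac1n\sum_{\{u,v\}}(t_u-t_v)^2 .$$
Integrating out $\bar s$, we see that $(t_v)_{v\ne o}$ has a density whose negative logarithm is submodular. If the mean ranking puts $o$ above every item of a set $T$, then $E[t_v]\le0$ for $v\in T$. The two inequalities give
$$\Pr[t_v<0\text{ for all }v\in T]\ \ge\ \prod_{v\in T}\Pr[t_v<0]\ \ge\ e^{-|T|}.$$
The same argument applies when $o$ is below $T$.

If $c(\varphi)<\infty$, the pattern of the mean ranking on any instance lies in a certificate of size at most $c(\varphi)$. A random ranking lies in that certificate, and so gives the same answer, with probability at least $e^{-c(\varphi)}$. ∎

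### 2.2 The Sliding Property

We will see in Section 3.2 that a positive guarantee forces the following identity.

**Definition 8** *A query slides if, whenever a pattern is written as a concatenation $ZUWU'Z'$ of possibly empty words,*
$$\varphi(ZUWU'Z')\in\{\varphi(ZWUU'Z'),\ \varphi(ZUU'WZ')\}.\tag{1}$$

In words, if moving a block down changes the answer, then moving it up does not. Throughout this subsection $\varphi$ is a non-constant query that slides.

For $P\subseteq[k]$, consider the patterns $\alpha\beta$ in which $\alpha$ orders $P$ and $\beta$ orders its complement. We say that $P$ is a *prefix* of these patterns. Call $P$ *early* if $\varphi(\alpha\beta)$ depends on $\beta$, and *late* if it depends on $\alpha$. If it depends on neither, call $P$ *settled*, and denote the common answer by $\operatorname{val}(P)$. Two nested settled sets have the same value, since they are prefixes of one pattern.

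**Lemma 9** *The following hold.*

1. *No set is both early and late.*
2. *Subsets of early sets are early, and supersets of late sets are late.*
3. *If $P\subseteq P'$, where $P$ is not late and $P'$ is not early, then every chain from $P$ to $P'$ that adds one symbol at a time contains a settled set. In particular, every pattern has a settled prefix.*
4. *If $B_1,B_2,P$ are settled and $B_1\cap B_2\subseteq P\subseteq B_1\cup B_2$, then $\operatorname{val}(P)\in\{\operatorname{val}(B_1),\operatorname{val}(B_2)\}$.*

**Proof** Call an exchange of two adjacent symbols *sensitive* at a pattern if it changes the answer. We first show that two disjoint exchanges cannot both be sensitive at one pattern.

Write the pattern as $ZabMcdZ'$, where $a,b,c,d$ are symbols, and let $y$ be its answer. By (1) with $W=bMc$, one of $ZbMcadZ'$ and $ZadbMcZ'$ has answer $y$. In the first case, (1) with $W=a$ gives
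$$\varphi(ZbaMcdZ')\in\{\varphi(ZabMcdZ'),\ \varphi(ZbMcadZ')\}=\{y\}.$$
In the second case, (1) with $W=d$ gives $\varphi(ZabMdcZ')=y$. Thus one of the two exchanges is not sensitive.

For part 1, suppose that $P$ is late. Then some exchange $\alpha\to\alpha'$ is sensitive at some pattern $\alpha\beta$. An exchange $\beta\to\beta'$ is therefore sensitive at neither $\alpha\beta$ nor $\alpha'\beta$, and so $\alpha\to\alpha'$ is still sensitive at $\alpha\beta'$. Repeating this, it is sensitive for every order of the complement. If $P$ were also early, some exchange in the complement would likewise be sensitive for every order of $P$. This gives two disjoint sensitive exchanges at one pattern, which is impossible.

For part 2, let $P$ be late and $P'\supseteq P$. By part 1, $\varphi(\alpha\beta)$ is a non-constant function of $\alpha$ alone. Choosing $\beta$ to begin with $P'\setminus P$ shows that $P'$ is late. The statement about early sets is symmetric.

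For part 3, a chain with no settled set starts with an early set and ends with a late one. So it has an early set $A$ followed by a late set $A\cup\{i\}$. By part 1, all the patterns $\alpha i\beta$ in which $\alpha$ orders $A$ have the same answer $y$. Since $A$ is early and not late, there are $\beta_1,\beta_2$ such that $\varphi(\alpha\beta_1i\beta_2)\ne y$ for every $\alpha$. Similarly, there are $\alpha_1,\alpha_2$ such that $\varphi(\alpha_1i\alpha_2\beta)\ne y$ for every $\beta$. The pattern $\alpha_1\alpha_2\,i\,\beta_1\beta_2$ then violates (1). The last assertion of part 3 is the case $P=\emptyset$, $P'=[k]$.

For part 4, let $Z$ list $B_1\cap B_2$, and let $Z'$ list the complement of $B_1\cup B_2$. Let $W$ list $B_1\setminus B_2$, with the members of $P$ first. Let $U$ and $U'$ list the members of $B_2\setminus B_1$ inside and outside $P$, respectively. The three patterns in (1) have the prefixes $P$, $B_1$ and $B_2$. ∎

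A settled prefix certifies an answer by comparing every member of a set with every member of its complement. The next lemma shows that one of the two sides can be reduced to a single symbol.

**Lemma 10** *Every pattern lies in a certificate.*

**Proof** Let $A$ be a settled prefix of the given pattern. Let $\mathcal B$ be the family of settled sets whose value differs from $\operatorname{val}(A)$. It is non-empty, because $\varphi$ is not constant. No member of $\mathcal B$ contains $A$ or is contained in $A$. Call $B\in\mathcal B$ *near* if the symmetric difference $A\triangle B$ is minimal under inclusion among the members of $\mathcal B$.

We claim that any two near sets satisfy
$$A\setminus B_1=A\setminus B_2\quad\text{or}\quad B_1\setminus A=B_2\setminus A.\tag{2}$$
Let $P$ consist of the symbols that belong to at least two of $A,B_1,B_2$. Then $B_1\cap B_2\subseteq P\subseteq B_1\cup B_2$, and
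$$A\setminus P=(A\setminus B_1)\cap(A\setminus B_2),\qquad P\setminus A=(B_1\setminus A)\cap(B_2\setminus A).$$

Suppose that $P$ is not late. The set $P\cup B_1$ is not early, since it contains the settled set $B_1$. By parts 3 and 4 of Lemma 9, there is $B\in\mathcal B$ with $P\subseteq B\subseteq P\cup B_1$. It satisfies
$$B\setminus A\subseteq B_1\setminus A,\qquad A\setminus B\subseteq(A\setminus B_1)\cap(A\setminus B_2).$$
Since $B_1$ is near, $B=B_1$, and so $A\setminus B_1\subseteq A\setminus B_2$. Exchanging the roles of $B_1$ and $B_2$ gives equality.

If $P$ is late, then it is not early, while $P\cap B_1$ is not late. We now obtain $B\in\mathcal B$ with $P\cap B_1\subseteq B\subseteq P$. It satisfies
$$A\setminus B\subseteq A\setminus B_1,\qquad B\setminus A\subseteq(B_1\setminus A)\cap(B_2\setminus A).$$
The same reasoning gives $B_1\setminus A=B_2\setminus A$. This proves (2).

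It follows that one alternative in (2) holds for all the near sets at once. Indeed, if two of them differ in $A\setminus B$, then they agree in $B\setminus A$. Any third near set differs from one of the two in $A\setminus B$, and so has the same $B\setminus A$ as well.

The common difference is non-empty. Moreover, for every $B\in\mathcal B$ there is a near set $B'$ with $A\triangle B'\subseteq A\triangle B$. Hence, either some $i\notin A$ belongs to every member of $\mathcal B$, or some $i\in A$ belongs to none.

In the first case, take the upward star with center $i$ and leaves $A$. It contains the given pattern. If a pattern in this star had a prefix $B\in\mathcal B$, then $i\in B$ would imply $A\subseteq B$, which is impossible. Every pattern has a settled prefix, so $\varphi=\operatorname{val}(A)$ on the star. In the second case, take the downward star with center $i$ and leaves $[k]\setminus A$. Here a prefix $B\in\mathcal B$ would satisfy $B\subseteq A$, which is again impossible. ∎

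**Lemma 11** *The query $\varphi$ is a winner, loser or pivot query.*

**Proof** Suppose first that, for some $i$, both $\{i\}$ and $I=[k]\setminus\{i\}$ are settled. By Lemma 9, no set $P\subseteq I$ is late, and no set $P\cup\{i\}$ is early. Hence $\varphi=h(P)$ for some function $h$, where $P$ is the set of symbols below $i$. By (1), $h(P')\in\{h(P),h(P'')\}$ whenever $P\subseteq P'\subseteq P''$. So $h$ takes only the values $h(\emptyset)$ and $h(I)$, and the sets with value $h(I)$ are closed under taking supersets. This is a pivot query.

Now suppose that there is no such $i$. Two stars are disjoint only if their comparisons together contain a simple directed cycle. Such a cycle uses at most one comparison from each star, so the two stars order some pair in opposite ways.

If an upward certificate and a downward certificate were disjoint, they would therefore have the same center $i$. This would make $\{i\}$ and $[k]\setminus\{i\}$ settled. Thus every upward certificate has the same answer as every downward certificate. The certificates cover all the patterns and $\varphi$ is not constant, so only one direction occurs.

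Say that all certificates are upward. Let $R$ be the set of their centers, and label $i\in R$ by the answer given when $i$ is highest. Certificates with different answers are disjoint. So a certificate with center $i$ has among its leaves every member of $R$ with a different label. On this certificate, the highest member of $R$ therefore has the label of $i$. Hence $\varphi$ is a winner query. Downward certificates give a loser query. ∎

## 3. Posteriors without Deep Rankings

We now construct posteriors under which every ranking is shallow somewhere.

### 3.1 Stacking

We would like to fix some arguments of a query at the bottom and some at the top. This needs care, because a deep ranking need not respect comparisons that are certain. For example, reversing a ranking changes none of its answers about betweenness.

Let $Q_0$ be a distribution on the rankings of a set $K$, and let $J\subseteq K$. The *stack* of $Q_0$ has $n=16k^2$ copies $K_1,\dots,K_n$ of $K$, and $n$ further items $\omega_1,\dots,\omega_n$ called *markers*. A random ranking always satisfies
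$$K_1<\omega_1<K_2<\omega_2<\dots<K_n<\omega_n,$$
and it orders the copies independently according to $Q_0$. The stack of a poset posterior is a poset posterior.

An instance is *basic* if it consists of markers and at most one item from a copy of $J$. The answer on a basic instance is certain, so a ranking that gives a different answer has depth zero on it.

**Lemma 12** *Let $\varphi$ be non-constant, and let $f$ answer every basic instance correctly. After possibly reversing $f$, in a way that changes none of its answers, there are a copy $J^*$ of $J$ and $2k$ markers such that*
$$\ell_1<\dots<\ell_k<J^*<u_1<\dots<u_k$$
*holds both in $f$ and in every ranking drawn from the stack.*

**Proof** A sequence of more than $(4k-1)^2$ distinct numbers has a monotone subsequence of length $4k$ (Erdős and Szekeres, 1935). So there are markers $v_1<\dots<v_{4k}$ on which $f$ is monotone. If it is decreasing, the instances formed from these markers show that $\varphi$ is invariant under reversal, and we reverse $f$. Thus we may assume that it is increasing.

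Choose a copy $J^*$ between $v_{2k}$ and $v_{2k+1}$. Suppose that $f$ puts some $w\in J^*$ below $v_k$. Given any pattern $\alpha i\beta$, assign $i$ to $w$. Assign $\alpha$ in order to markers among $v_{k+1},\dots,v_{2k}$, and $\beta$ in order to markers among $v_{2k+1},\dots,v_{3k}$. This basic instance has the pattern $\alpha i\beta$ under the stack and $i\alpha\beta$ under $f$. Hence $\varphi(\alpha i\beta)=\varphi(i\alpha\beta)$ for all $\alpha,i,\beta$. Moving a symbol then never changes the answer, so $\varphi$ is constant, a contradiction.

Symmetrically, $f$ puts $J^*$ below $v_{3k+1}$. Take $\ell_j=v_j$ and $u_j=v_{3k+j}$. ∎

To *frame* an instance by words $Z,Z'$ means to assign $Z$ in order to $\ell_1,\ell_2,\dots$ and $Z'$ in order to $u_1,u_2,\dots$, with the other symbols assigned to items of $J^*$. Both $f$ and a random ranking then produce patterns that begin with $Z$ and end with $Z'$.

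### 3.2 Two Chains

Consider two long chains whose relative position is uncertain. A single ranking has to interleave them somewhere. However, a random ranking is unlikely to interleave them at that particular place.

**Lemma 13** *If $\varphi$ does not slide, then for every $0<\delta<1$ there are a poset posterior $Q$ and a measure $\mu$ such that $D_Q^{\delta,\mu}(f)\le C_k\delta$ for every ranking $f$.*

**Proof** Fix words $Z,U,W,U',Z'$ that violate (1). Then $U,W,U'$ are non-empty and $\varphi$ is not constant. Let $L\ge3k$ be an integer and let $N=L^2$.

*The posterior.* Start with two unrelated increasing chains $(a_i)$ and $(b_i)$, indexed by $-N<i\le N$. For $0\le t<L$, the lowest $2N+t$ items of a uniform linear extension are the $a_i$ with $i\le H_t$ and the $b_j$ with $j\le t-H_t$, where $N+H_t$ is hypergeometric. The estimates $\binom nj\le2^n/\sqrt n$ and $\binom{4N}{2N}\ge2^{4N}/(2\sqrt{2N})$ give, for every $h$,
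$$\Pr[H_t=h]=\frac{\binom{2N+t}{N+h}\binom{2N-t}{N-h}}{\binom{4N}{2N}}\le\frac{2\sqrt{2N}}{\sqrt{4N^2-t^2}}\le\frac2L .$$
Also, $H_0$ has mean zero and variance $N^2/(4N-1)\le L^2/3$. So $|H_0|<L$ with probability at least $2/3$. This event implies the relations
$$a_{-L}<b_L,\qquad b_{-L}<a_L.\tag{3}$$
Add these two relations, and let $Q_0$ be the resulting poset posterior. We have conditioned on an event of probability at least $2/3$, so
$$\Pr_{Q_0}[H_t=h]\le3/L.\tag{4}$$
Let $J=\{a_i,b_i:|i|\le3L\}$, and let $Q$ be the stack of $Q_0$.

*The instances.* A *check* is a basic instance, or an instance consisting of markers and two items of one copy of $J$ that are consecutive in a chain or form a pair in (3). The answer on every check is certain.

Let $p,q\in[-L,2L)$ be integers with $0\le p+q<L$. A *test at* $(p,q)$ assigns, in order and within one copy of $J$,
$$U\text{ to }a_{p-|U|+1},\dots,a_p,\qquad W\text{ to }b_{q+1},\dots,b_{q+|W|},\qquad U'\text{ to }a_{p+2k+1},\dots,a_{p+2k+|U'|}.$$
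It assigns the remaining symbols to any distinct markers. We also include the mirrored tests, in which $(a,p)$ and $(b,q)$ exchange roles.

Put $t=p+q$. If $H_t\ge p+3k$, the three words appear in the order $UU'W$. If $H_t\le p-k$, they appear in the order $WUU'$. By (4), they appear in any other order with probability at most $12k/L$. By symmetry, the same holds for the mirrored tests.

For some $\kappa$ depending only on $k$, there are at most $\kappa L$ checks and at most $\kappa L^2$ tests. Let $\mu$ spread mass $1/2$ uniformly over each of the two families, and suppose that $\delta<1/(2\kappa L)$.

*The ranking.* Each check has mass greater than $\delta$. So if $f$ answers a check incorrectly, then $D_Q^{\delta,\mu}(f)=0$. Otherwise, apply Lemma 12. Since $\varphi$ is not constant, $\varphi(\alpha ij\beta)\ne\varphi(\alpha ji\beta)$ for some $\alpha,i,j,\beta$. The checks framed by $\alpha,\beta$ show that, on $J^*$, the ranking $f$ respects both chains and the relations (3).

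For $0\le t<L$, the lowest $6L+2+t$ items of $J^*$ under $f$ are therefore the $a_i$ with $i\le p_t$ and the $b_j$ with $j\le q_t$, where $p_t+q_t=t$. By (3), $|p_0|,|q_0|\le L$. Hence $p_t,q_t\in[-L,2L)$.

Among the next $2k$ items of $J^*$, at least $k$ come from one chain. If it is the chain $b$, then $f$ orders the test at $(p_t,q_t)$ as $UWU'$. If it is the chain $a$, the same holds for the mirrored test. Frame this test by $Z,Z'$. Since (1) fails, the depth of $f$ on it is at most $12k/L$.

Different values of $t$ give different tests. These $L$ tests have total mass at least $1/(2\kappa L)>\delta$, so $D_Q^{\delta,\mu}(f)\le12k/L$.

For $\delta\le1/(12k\kappa)$, take $L=\lfloor1/(4\kappa\delta)\rfloor$, which gives the bound $96k\kappa\delta$. For larger $\delta$ this bound exceeds one and holds trivially. ∎

### 3.3 Nested Cycles

To match Theorem 7, both inequalities in its proof must be nearly tight. Moreover, this must happen for whichever item the ranking puts on top. We first show that poset posteriors can imitate polytopes defined by upper bounds on differences.

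**Lemma 14** *Consider a strongly connected directed graph on a finite set $J$, with $|J|\ge2$, no loops, a root $o$ and positive integer arc weights $w(u,v)$. Let*
$$\mathcal K=\{z\in\mathbb R^J:\ z_o=0,\ \ z_u-z_v\le w(u,v)\text{ for every arc }(u,v)\}.$$
*There is a sequence of poset posteriors, on sets containing $J$, under which the order of $J$ converges in distribution to the order of the coordinates of a uniform point of $\mathcal K$.*

**Proof** The polytope is bounded, and has non-empty interior in $\{z_o=0\}$. Let $L$ be a large integer and let $N=L^3$. For each $u\in J$ take a chain $u_{-N}<\dots<u_N$, and identify $u$ with $u_0$. For each arc add the relation $u_{-Lw(u,v)}<v_0$. Every relation increases the index, so the relations generate a partial order.

A uniform linear extension is obtained from independent uniform scores in $[0,1]$, conditioned on the relations. Condition first on the chain relations only. The scores $\xi_u$ of the items $u_0$ are then independent, with densities proportional to $(\xi_u(1-\xi_u))^N$. Given these scores, the lower half of the chain of $u$ is a sorted sample of $N$ uniform points in $[0,\xi_u]$.

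Let $B_{uv}$ be the number of these points that exceed $\xi_v$. It is binomial with parameters $N$ and $(\xi_u-\xi_v)_+/\xi_u$. The relation for the arc $(u,v)$ holds exactly when $B_{uv}<Lw(u,v)$.

Substitute
$$\xi_u=\frac12+\frac a{\sqrt N}+\frac{Lz_u}{2N},\qquad z_o=0.$$
Given all the relations, the density of $(a,z)$ is proportional to
$$F_L(a,z)=\prod_{u\in J}\big(4\xi_u(1-\xi_u)\big)^N\cdot\Pr\big[B_{uv}<Lw(u,v)\text{ for all arcs}\ \big|\ \xi\big],$$
where $F_L=0$ unless all $\xi_u\in(0,1)$.

Fix $(a,z)$ and let $L\to\infty$. Since $L/\sqrt N\to0$, each factor of the product tends to $e^{-4a^2}$. Also $E[B_{uv}]=L(z_u-z_v)_+/(2\xi_u)$, so $B_{uv}/L\to(z_u-z_v)_+$ in probability. Hence, almost everywhere,
$$F_L(a,z)\to e^{-4|J|a^2}\,1_{\mathcal K}(z).$$

It remains to dominate $F_L$. The factor of the root is at most $e^{-4a^2}$, and the other factors are at most one. For an arc of weight $w$,
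$$\Pr[B_{uv}<Lw]\le e^{Lw}E[e^{-B_{uv}}]\le e^{Lw-(1-1/e)E[B_{uv}]}\le e^{L(w-(z_u-z_v)/4)}.$$
A probability is at most one, so the last bound also holds with $L$ replaced by $1$. A simple directed path from a largest coordinate of $z$ to a smallest one contains an arc with $z_u-z_v\ge\|z\|_\infty/|J|$. Thus
$$F_L(a,z)\le\exp\left(-4a^2+\max w-\frac{\|z\|_\infty}{4|J|}\right),$$
which is integrable. By dominated convergence, the distribution of $z$ tends in total variation to the uniform distribution on $\mathcal K$. The order of the $\xi_u$ is the order of the $z_u$, which completes the proof. ∎

**Lemma 15** *For every $r\ge1$ and $\varepsilon>0$ there are a poset posterior and a non-empty set $J$ of its items with the following property. Every $v\in J$ has $r$ distinct rivals $v^{(1)},\dots,v^{(r)}\in J\setminus\{v\}$ such that*
$$\Pr[v\text{ is above all its rivals}]\le e^{-r}+\varepsilon.$$

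**Proof** Let $m\ge3$ and $M\ge2$ be integers. Let $J=\{0,\dots,m-1\}^r$, with coordinates taken modulo $m$ and with root $(0,\dots,0)$. For each level $j\in[r]$, each sequence $p$ of length $j-1$ and each $i$, draw an arc of weight $M^{r-j}$ from $(p,i,0,\dots,0)$ to $(p,i+1,0,\dots,0)$. This graph is strongly connected. Define
$$y_{p,i}=\frac{z_{(p,i+1,0,\dots,0)}-z_{(p,i,0,\dots,0)}}{M^{r-j}} .$$
The map $z\mapsto y$ is a linear bijection from $\{z_o=0\}$ onto the space in which $\sum_iy_{p,i}=0$ for every $p$. Its inverse is
$$z_v=\sum_{j=1}^rM^{r-j}\sum_{0\le i<v_j}y_{(v_1,\dots,v_{j-1}),i}.\tag{5}$$
The constraints of $\mathcal K$ become $y_{p,i}\ge-1$. Therefore, for uniform $z\in\mathcal K$, the vectors $\big((y_{p,i}+1)/m\big)_i$ are independent for different $p$, and each is uniform on the standard simplex. In particular,
$$\Pr[y_{p,i}>0]=(1-1/m)^{m-1}.$$

Let $v^{(j)}$ be $v$ with its $j$th coordinate decreased by one. Each inner sum in (5) has absolute value at most $m$, so
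$$\left|\frac{z_v-z_{v^{(j)}}}{M^{r-j}}-y_{(v_1,\dots,v_{j-1}),\,v_j-1}\right|\le\frac{2mr}M .$$
The $r$ variables $y$ that appear here belong to different levels, so they are independent. Their distribution is continuous and does not depend on $M$. Hence, as $M\to\infty$,
$$\Pr[z_v>z_{v^{(j)}}\text{ for all }j]\to(1-1/m)^{(m-1)r}.$$
The right side tends to $e^{-r}$ as $m\to\infty$. Choose $m$, then $M$, and then a sufficiently accurate poset posterior from Lemma 14. ∎

### 3.4 Proofs of the Main Theorems

**Proof of Theorems 4 and 5** A constant query has $c(\varphi)=0$ and $\Delta(\varphi)=1$. Let $\varphi$ be non-constant.

Suppose that $\varphi$ does not slide. Since $D_Q(f)\le D_Q^{\delta,\mu}(f)$, letting $\delta\to0$ in Lemma 13 shows that $\Delta(\varphi)=0$, already over poset posteriors. Theorem 7 then implies that $c(\varphi)=\infty$.

If $\varphi$ slides, it has one of the three forms by Lemma 11. It remains to consider an arbitrary non-constant query of one of these forms. Let $r$ be the number given by the formula in Theorem 5.

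First, $c(\varphi)\le r$. For a winner query, use the upward star whose center is the highest symbol of $R$ and whose leaves are the members of $R$ with other labels. Loser queries are symmetric. For a pivot query, use an upward star whose leaves form a minimal member of $\mathcal H$, or a downward star whose leaves form the complement of a maximal non-member.

Next, there are a symbol $i$, a set $T$ of $r$ other symbols, words $Z,Z'$ listing the remaining symbols, and an answer $y$ such that, for all orders $\tau$ of $T\cup\{i\}$,
$$\varphi(Z\tau Z')=y\iff i\text{ is highest in }\tau,\tag{6}$$
or else the same holds with "lowest". They are chosen as follows.

- For a winner query, take $i$ in a smallest label class, let $T$ be the union of the other classes, and put the remaining symbols in $Z$. Loser queries are symmetric.
- For a pivot query in which $r$ is attained by a minimal member $T$, put the remaining symbols in $Z'$.
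- If $r$ is attained by the complement $T$ of a maximal non-member, put that non-member in $Z$. This gives (6) with "lowest".

Let $Q$ be the stack of the posterior from Lemma 15, and let $f$ be any ranking. If $f$ errs on a basic instance, its depth is zero. Otherwise apply Lemma 12, and let $v$ be the highest item of $J^*$ under $f$. Assign $i$ to $v$ and $T$ to its rivals, and frame the instance by $Z,Z'$. By (6), $f$ answers $y$, while a random ranking answers $y$ with probability at most $e^{-r}+\varepsilon$. When (6) holds with "lowest", reverse the partial order of Lemma 15 and take the lowest item instead.

Together with Theorem 7, this gives
$$e^{-c(\varphi)}\le\Delta(\varphi)\le e^{-r}\le e^{-c(\varphi)}.$$
So $c(\varphi)=r$ and $\Delta(\varphi)=e^{-c(\varphi)}$. The upper bound used only poset posteriors. ∎

**Proof of Theorem 6** By Lemma 10, $\varphi$ does not slide, so the upper bound is Lemma 13. For the lower bound, fix any $Q$ and $\mu$. There are at most $k!$ answers, so for each $x$,
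$$\Pr_{f\sim Q}\big[D_Q(f\mid x)<\delta/k!\big]\le\delta.$$
Averaging over $x\sim\mu$, we find a ranking whose depth is below $\delta/k!$ on a set of mass at most $\delta$. ∎

For two-valued queries, Theorem 4 also determines the best factor in the Deep vs. Gibbs bound. Let $R_\nu(f)=\Pr_{(x,y)\sim\nu}[f(x)\ne y]$.

**Conclusion 1** *Let $\varphi$ take two values. If $c(\varphi)<\infty$, then the mean ranking $f$ of any comparison posterior satisfies $R_\nu(f)\le e^{c(\varphi)}E_{g\sim Q}[R_\nu(g)]$ for every $\nu$. Conversely, for every $0<\rho<e^{c(\varphi)}$, including when $c(\varphi)=\infty$, there is a poset posterior under which every ranking $f$ has $R_\nu(f)>\rho\,E_{g\sim Q}[R_\nu(g)]$ for some $\nu$.*

**Proof** Whenever $f$ errs on $(x,y)$, a random ranking errs with probability at least $D_Q(f)$. With Theorem 7 this gives the first claim. For the second, take a poset posterior under which all depths are below $1/\rho$. Given $f$, concentrate $\nu$ on an instance of least depth, labeled with the answer that $f$ does not give. Then $R_\nu(f)=1$ and the Gibbs error is $D_Q(f)$. ∎

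### 3.5 General Convex Energies

The bound $1/e$ for linear threshold functions needs only convexity of the energy. In this generality it extends to no other ranking query. Call a query a *single comparison* if it is a non-constant function of the order of two fixed symbols.

**Theorem 16** *Let $\varphi$ be non-constant. If the infimum in Definition 2 is taken over all log-concave score densities, then its value is $1/e$ when $\varphi$ is a single comparison, and zero otherwise.*

**Proof** The formulas in Theorem 5 show that $c(\varphi)=1$ exactly for single comparisons. For these, Grünbaum's inequality gives the lower bound and Theorem 4 gives the upper bound. Theorem 4 also covers $c(\varphi)=\infty$.

Let $2\le r=c(\varphi)<\infty$, and let $m>r$. Index a set $J$ by the vertices $p_v$ of a regular $m$-gon on the unit circle. Let $s_v=\theta\cdot p_v+\eta_v$, where $\theta$ is uniform in the unit disc and the $\eta_v$ are independent and uniform in $[-\varepsilon,\varepsilon]$. These scores are bounded and have a log-concave density. Without the noise, $v$ beats both of its neighbors with probability $1/m$. So for small $\varepsilon$ this probability is at most $2/m$.

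The stack also arises from a log-concave density: use independent copies of these scores and uniform scores for the markers, shifted into disjoint intervals. Repeat the argument following (6), with the two neighbors of $v$ among its $r$ rivals. Every ranking has depth at most $2/m$, and $m$ is arbitrary. ∎

## 4. Relation to Previous Work

The problem comes from hypothesis selection, while most of the related results come from the study of linear extensions. Chan and Pak (2023) survey the latter.

### 4.1 Depth and Centroids

The predicate depth, its $\delta$-insensitive version and the Deep vs. Gibbs bound are due to Gilad-Bachrach and Burges (2013). Their bound $1/e$ rests on the mean voter theorem of Caplin and Nalebuff (1991), a log-concave form of Grünbaum's inequality.

Centroid arguments for linear extensions go back to Kahn and Linial (1991), and Alon et al. (2026) use Grünbaum's inequality to learn rankings from counterexamples. The pairwise bound $1/e$ for the order by average heights is recorded by Aires and Kahn (2025, Corollary 5.1). Their Example 11.2 shows that a large set of items of equal average height need not contain a pair balanced better than about $1/e$. These bounds concern comparisons of two items. Theorems 4–6 treat all queries of all arities, and their upper bounds apply to every ranking.

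### 4.2 Correlation Inequalities and Majority Cycles

For poset posteriors, the correlation step in Theorem 7 is the XYZ inequality of Shepp (1982). The idea of applying FKG to differences from one item is his. Thus Theorem 7 is a combination of known tools. What is new is that this combination is optimal for every query, and that no positive guarantee exists where it does not apply.

Fishburn (1974) found that the majority relation of a poset can contain cycles. Quantitative transitivity was studied by Fishburn (1986) and by Kahn and Yu (1998). De Loof et al. (2014) bounded the majority levels needed to exclude cycles, and Gupta (2026) extended the enumeration of cycles to fourteen elements. A majority cycle shows that no ranking has pairwise depth $1/2$. Lemma 15 requires more: it gives every candidate $r$ comparisons that are nearly independent and nearly extremal.

### 4.3 Classifying Order Relations

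Bodirsky and Kára (2010) classified relations defined by linear orders according to the complexity of constraint satisfaction, using closure properties. Theorem 5 is similar in spirit, although the question and the closure property are different. Erschler and Mitrofanov (2023) study orders of metric spaces through sequences that alternate between two small, distant clusters. The tests in Lemma 13 are short sequences of this kind. We use no results from these two works.

## 5. Discussion

We determined the depth that a single ranking can guarantee under comparison posteriors, for every query about the relative order of a fixed number of items. The only possible values are $1,e^{-1},e^{-2},\dots$ and zero. In the worst case the predicate median does not improve on the mean, even though the median may be chosen separately for each query.

The results also measure the price of deploying one hypothesis. When choosing the best of $k$ items, the Bayes vote always returns an answer of posterior probability at least $1/k$. A single ranking can guarantee only $e^{-(k-1)}$. For the best two of four items, the Bayes vote guarantees $1/6$, and a single ranking guarantees no positive constant.

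Our guarantees are uniform in the number of items, and we have not optimized the sizes of the examples. The optimal depth for a given number of items remains open. So does the exact dependence on $\delta$ for winner, loser and pivot queries.
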